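# The Cost of Steering Out-of-Distribution Scores in Distributional Gaussian Process Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of distributional Gaussian Process (DistGP) layers flag outliers by the non-parametric variance of a sparse Gaussian Process, which is read as a distance from the inducing points. We show that this score can be steered without changing any predictive distribution or the evidence lower bound, by adding inducing points arbitrarily close to a single existing one. When the variance is computed exactly, $O(N^2)$ added points impose any inlier/outlier labelling on $N$ bounded, polynomially separated layer inputs, with a constant margin in log-variance. For such a margin, $\Omega(N^2)$ points are necessary in the worst case. This follows from a new lower bound for the squared exponential kernel. Among all sets of $M$ points that stay a fixed distance from a $p$-dimensional affine subspace, the smallest achievable maximum variance on a unit cube in that subspace is $\exp(-\Theta(M^{1/(p+1)}\log M))$. Points inside the subspace achieve the exponent $1/p$, so extrapolation costs one dimension.

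**Keywords:** Gaussian Processes, Inducing Points, Out-of-distribution Detection, Lower Bounds

## 1. Introduction

Out-of-distribution (OOD) detection asks a model to recognise inputs unlike its training data. Popescu et al. (2022) address it with convolutional networks whose activations are sparse Gaussian Processes (GPs) on Gaussian distributions. Their OOD score is the *distributional variance* $K_{ff}-K_{fu}K_{uu}^{-1}K_{uf}$, or the associated differential entropy. It is motivated by *distance-awareness* (Liu et al., 2020), the requirement that uncertainty grow with distance from the data.

In this paper we ask how strong a guarantee this score admits. Suppose that we know the kernel, all predictive distributions, the evidence lower bound (ELBO), and the distance from every input to the inducing set up to an arbitrarily small error. We show that this information does not determine which inputs are flagged. We also determine, up to constants, how many inducing points it takes in the worst case to change the answer at will.

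### 1.1 Variance of the squared exponential kernel away from the data

The posterior variance of this kernel can tend to zero far from the data (Vazquez and Bect, 2010). In one dimension, Yarotsky (2013) gives two-sided pointwise bounds; see also Karvonen and Suzuki (2022). In any dimension, Karvonen and Oates (2026) show that a small Cartesian grid makes the variance factorially small on every bounded set. These results concern the size of the variance. OOD detection is evaluated by ranks and percentile thresholds, which a uniform shrinkage leaves intact. Our constructions instead lower the variance selectively.

The standard lower bounds in several dimensions come from the spectrum of the kernel (Burt et al., 2020). They hold for every placement of the inducing points, so they cannot detect a cost of keeping those points away from the test region. Xun (2026) separates inducing points from general linear features, also with unrestricted placement. To our knowledge, the loss of one dimension proved below is new.

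### 1.2 Contributions

- We construct clusters of $O(N^2)$ inducing points that impose any labelling on $N$ bounded, polynomially separated inputs (Proposition 1).
- We show that $O(N^{d/(d-1)})$ points place $N$ given outliers below almost every input in a $d$-dimensional ball (Proposition 2).
- We prove a sharp lower bound, independent of the ambient dimension, on the variance over an affine subspace that the inducing points avoid (Proposition 3).
- We deduce that the first count is optimal at constant margin, and the second at the large margin that it achieves (Proposition 4).

The constructions assume that no jitter is added to $K_{uu}$. The lower bounds hold with or without jitter.

## 2. Background

In this section we fix notation and recall the earlier results that we use.

### 2.1 Wasserstein-2 kernels and distributional uncertainty

A DistGP layer takes $C$ Gaussians $\mathcal N(m_c,s_c^2)$ as input and uses the kernel $\sigma^2\exp(-\sum_c W_2^2(\mu_c,\nu_c)/l_c^2)$ (Bachoc et al., 2018). Between univariate Gaussians, $W_2^2=(m-m')^2+(s-s')^2$. In the coordinates $x=\sqrt2\,(m_c/l_c,\ s_c/l_c)_{c\le C}$, and after division by $\sigma^2$, the kernel is
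$$k(x,y)=e^{-|x-y|^2/2},\qquad x,y\in\mathbb R^d,\quad d=2C\ge2 .$$
All distances below are in these coordinates. For a finite inducing set $Z$, the distributional variance and the score are
$$v_Z(x)=1-K_{xZ}K_{ZZ}^{-1}K_{Zx},\qquad H_Z(x)=\tfrac12\log v_Z(x).$$
Up to an additive constant, $H_Z$ is the differential entropy used by Popescu et al. (2022). *Jitter* $\lambda>0$ means replacing $K_{ZZ}$ by $K_{ZZ}+\lambda I$, which can only increase $v_Z$. Unless stated otherwise, $\lambda=0$.

We say that $Z$ **ranks $B$ above $A$ with margin $g$** if $H_Z(b)\ge H_Z(a)+g$ for all $a\in A$ and $b\in B$.

### 2.2 Refining a sparse variational GP

Consider a layer with inducing set $Z_0$ and variational distribution $q(U)$. Add points $Z'$ with values $U'$, and set
$$q(U,U')=q(U)\,p(U'\mid U).$$
We call this a *refinement*. It is again Gaussian. The predictive process is unchanged, because $\int p(f\mid U,U')\,p(U'\mid U)\,dU'=p(f\mid U)$. The KL term is unchanged by the chain rule. Hence all outputs of the network and its ELBO stay the same, while the score of the layer becomes $H_{Z_0\cup Z'}$. This is the familiar reason why extra inducing points cannot worsen the optimised bound (Titsias, 2009; Bauer et al., 2016).

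### 2.3 Variance on grids

**Theorem (Theorem 3.2 in Karvonen and Oates, 2026).** *If $Z\subset[a,b]^d$ contains a Cartesian product of $d$ sets of $m$ distinct reals, then on $[a,b]^d$*
$$v_Z\le 2d\,\frac{(\sqrt2\,(b-a))^{2m}}{m!}.$$

## 3. Steering Distributional Uncertainty

Throughout, $d\ge2$, the set $Z_0\subset\mathbb R^d$ is finite, and $z_0\in Z_0$.

### 3.1 Imposing an arbitrary labelling

**Proposition 1.** *Let $A,B$ be non-empty finite sets, $R\ge1$ and $0<\Delta\le1$. Assume that $A\cup B\cup Z_0$ lies within distance $R$ of $z_0$, and that $\operatorname{dist}(B,A\cup Z_0)\ge\Delta$. Put $J=|A|+|Z_0|$. For all $\delta,g>0$ there is a set $Z'$ within distance $\delta$ of $z_0$ such that $Z_0\cup Z'$ ranks $B$ above $A$ with margin $g$, and*
$$|Z'|\le c\,|A|\;\frac{J\big(R^2+\log(J|B|/\Delta)\big)+g}{\log J},$$
*where $c$ is an absolute constant.*

The proof is in Appendix B.

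**Remark.** Fix $Z_0$, $R$, $g$ and $\kappa$. For $N=|A|+|B|$ and $\Delta\ge N^{-\kappa}$, the bound is $O(N^2)$. It depends on neither $d$ nor $\delta$.

**Remark.** The condition $d\ge2$ is needed. For $d=1$, $\det K_{ZZ}$ is the probability that independent unit-time Brownian bridges from each $z\in Z$ to itself do not meet (Karlin and McGregor, 1959). For $x>\max Z$, the ratio of determinants $v_Z(x)$ is therefore the conditional probability that a bridge at $x$ stays above the others. This increases with $x$. A DistGP has a mean and a standard deviation for each channel, so it is never in this protected case.

### 3.2 Hiding outliers without knowing the inliers

Fewer points suffice if a small fraction of inputs may be left uncontrolled.

**Proposition 2.** *Fix $d$, $Z_0$, $R\ge1$ and $\kappa>0$, and let $\Omega$ be the closed ball of radius $R$ about $z_0$. For every $A\subset\Omega$ with $N\ge2$ points and every $\delta>0$, there are*

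- *a set $Z'$ of $O(N^{d/(d-1)})$ points within distance $\delta$ of $z_0$, and*
- *a set $B\subset\Omega$ with $\operatorname{vol}B\ge(1-N^{-\kappa})\operatorname{vol}\Omega$,*

*such that $Z_0\cup Z'$ ranks $B$ above $A$ with margin $4N^{1/(d-1)}\log N$. The implied constant depends only on $d$, $|Z_0|$, $R$ and $\kappa$.*

The proof is in Appendix B.

**Remark.** The segmentation network of Popescu et al. (2022) feeds 12 channels to each DistGP. Then $d=24$ and the exponent is $24/23$.

### 3.3 Extrapolation costs one dimension

**Proposition 3.** *Let $L\subset\mathbb R^d$ be an affine subspace of dimension $p$, with $1\le p<d$, and let $Q\subset L$ be a $p$-dimensional unit cube. Let $Z$ be any set of $M\ge2$ points at distance at least $\eta\in(0,1]$ from $L$. Then, with any jitter,*
$$\max_{x\in Q}v_Z(x)\ \ge\ \Big(\frac{\eta}{M}\Big)^{(12p+10)\,M^{1/(p+1)}}. \tag{1}$$
*More precisely, for $n\ge2$ let $G_n\subset Q$ be the grid $\{0,\frac1n,\dots,\frac{n-1}n\}^p$ in the coordinates of $Q$. Then*
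$$\max_{x\in G_n}v_Z(x)\ \ge\ \frac{n^{-6pn}}{M}\Big(\frac{\eta}{M}\Big)^{9M/n^p}. \tag{2}$$

The proof is in Appendix C.

**Remark.** For fixed $p$ and $\eta$, (1) is sharp up to the constant in the exponent. Take a point $z_0$ at distance more than $\eta$ from $L$. Place a small grid around it, with $\lfloor M^{1/(p+1)}\rfloor$ points per axis, inside the $(p+1)$-dimensional subspace spanned by $z_0$ and $L$. The theorem in Section 2.3 gives
$$\max_Qv_Z\le\exp\big(-\Omega(M^{1/(p+1)}\log M)\big).$$
A grid inside $L$ gives the same bound with $1/p$ in place of $1/(p+1)$. Thus no lower bound valid for all placements can imply (1).

**Remark.** Such subspaces arise naturally in DistGP layers. Inputs with a common vector of variances form a subspace of dimension $C$. It avoids the inducing set when that vector differs from the variances of every inducing distribution. This is the mechanism by which the layers are designed to recognise outliers.

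### 3.4 Optimality of the constructions

**Proposition 4.** *Let $\kappa\ge0$, and let $Z$ consist of $M\ge2$ points at distance at least $N^{-\kappa}$ from an affine subspace $L$. Allow any jitter $\lambda\ge0$.*

*(a) Let $L$ be a line, and let $N$ exceed an absolute constant. Take $N$ distinct points on a unit segment of $L$ and assign them alternately to $A$ and $B$. If $Z$ ranks $B$ above $A$ with margin $g\ge N^{-N/4}$, then*
$$M\ge\frac{N^2}{110^2(2+\kappa)^2}\qquad\text{and}\qquad M\ge\lambda\,(N^{N/5}-1).$$

*(b) Let $L$ be a hyperplane and $A=G_n$ with $n\ge2$, so that $N=n^{d-1}$. If $Z$ ranks even one input above $A$ with margin $4N^{1/(d-1)}\log N$, then*
$$M\ge\frac{N^{d/(d-1)}}{9(2+\kappa)}.$$

The proof is in Appendix C.

**Remark.** These bounds do not require $Z$ to be clustered or bounded. The distance condition cannot be dropped, since $Z=A$ achieves every margin with at most $N$ points.

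## 4. DistGP Layer Networks & OOD Detection

We now apply these results to a trained network of the form in Algorithms 1 and 2 of Popescu et al. (2022). Let $Z_0$ be the inducing set of the scoring layer. Let $z_0\in Z_0$ have positive variances, so that all points close to it are valid inducing distributions. Each layer has bounded predictive means and variances, so one radius $R$ covers the representations of all images.

**Area under the ROC curve.** Take $N$ test inputs in two classes. Suppose that each representation is at least $N^{-\kappa}$ from $Z_0$ and from the other class. Applying Proposition 1 in both directions gives two refinements, each with $O(N^2)$ added points, whose AUCs are $1$ and $0$. Both have the predictions and the ELBO of the original network. In both, every distance to the inducing set changes by at most $\delta$.

**Percentile thresholds.** In the brain tumour experiment, the threshold is a percentile of the scores of healthy reference voxels. Under the same separation assumption, let $A$ represent the tumour voxels and $B$ the reference voxels. The refined network flags no tumour voxel at any false positive rate, and its tissue segmentation is unchanged.

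**Worst-case cost.** Choose a unit segment of valid layer inputs on a line that misses $Z_0$, and let $\delta$ be less than half the distance from $Z_0$ to that line. Label $N$ equally spaced points of the segment alternately. By Propositions 1 and 4(a), the least number of points within $\delta$ of $z_0$ that imposes this labelling with margin $1$ is $\Theta(N^2)$.

## 5. Discussion & Conclusion

A detection guarantee for the exact distributional variance cannot rest only on the predictive distributions, the ELBO and approximate distances to the inducing set. Sharper Lipschitz bounds for the layers would not change this, because a refinement leaves every layer map intact. A guarantee must use further information, such as the number or conditioning of the inducing points, or the way training selects them.

Our results have limitations. The constructions use the representations of the inputs to be hidden, and they produce very ill-conditioned kernel matrices. We do not claim that training finds them, and they do not contradict the experiments of Popescu et al. (2022). Indeed, Proposition 4(a) shows that a fixed jitter raises the cost of the alternating labelling from quadratic to superexponential. The lower bounds concern worst-case layer inputs and require a margin. We do not know the optimal count in Proposition 2 when only a constant margin is required.

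## Appendix A. Expressing distributional variance in Fock space

Let $\mathcal F$ be the Hilbert space of power series $f=\sum_\alpha f_\alpha y^\alpha$ in $d$ variables with real coefficients and $\|f\|^2=\sum_\alpha\alpha!\,f_\alpha^2<\infty$ (Bargmann, 1961). By Cauchy–Schwarz, such an $f$ is entire and
$$|f(w)|\le\|f\|\,e^{|w|^2/2},\qquad w\in\mathbb C^d. \tag{3}$$
For $x\in\mathbb R^d$ put $\phi_x(y)=e^{x\cdot y-|x|^2/2}$. Then $\langle f,\phi_x\rangle=e^{-|x|^2/2}f(x)$ and $\langle\phi_x,\phi_{x'}\rangle=k(x,x')$. With $V=\operatorname{span}\{\phi_z:z\in Z\}$, it follows that
$$\sqrt{v_Z(x)}=\operatorname{dist}(\phi_x,V)=e^{-|x|^2/2}\sup\{|f(x)|:\ \|f\|\le1,\ f|_Z=0\}. \tag{4}$$
The kernel is invariant under rigid motions, so we may choose the origin and the orthonormal axes freely.

For a polynomial $f$, let $|f|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and
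$$\|f\|\le\sqrt{D!}\;|f|_1\qquad\text{if }\deg f\le D. \tag{5}$$

**Lemma 5.** *For non-zero vectors $u_1,\dots,u_q$, there is a unit vector $\nu$ in their span with $|\nu\cdot u_i|\ge|u_i|/(3q^2)$ for all $i$.*

**Proof.** Let $G$ be a standard Gaussian vector in the span. Each event $|G\cdot u_i|<|u_i|/(2q)$ has probability less than $1/(2q)$. The event $|G|^2>2q$ has probability at most $1/2$. Take $\nu=G/|G|$ outside all of these events. ∎

## Appendix B. Constructing the clusters

We place the new points on a polynomial curve through $z_0$ and $A$. The Schwarz lemma makes the variance small on $A$, while a polynomial vanishing on the curve bounds it from below on $B$. This pairing of estimates is familiar from transcendental number theory. That coalescing nodes retain algebraic information underlies the least interpolation of de Boor and Ron (1990).

Take $z_0=0$, and let $e_2$ be the second coordinate vector. Put
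$$n=2|A|,\qquad m=n+1,\qquad \omega(t)=t(t^n+1).$$
The roots of $t^n+1$ form $|A|$ conjugate pairs. Assign one point $a(\tau)\in A$ to each pair $\{\tau,\bar\tau\}$, bijectively, and define
$$\gamma_0(t)=\sum_{\tau^n=-1}a(\tau)\,\ell_\tau(t),\qquad \ell_\tau(t)=\frac1n\sum_{j=1}^n(t/\tau)^j .$$
The coefficients of $\gamma_0$ are real vectors of norm at most $R$. Moreover $\gamma_0(0)=0$ and $\gamma_0(\tau)=a(\tau)$. For $s\in[0,1]$, the curve $\gamma_s=\gamma_0+s\,\omega\,e_2$ takes the same values at the roots of $\omega$.

**Lemma 6.** *For all $s\in[0,1]$, $\xi>1$, $\delta>0$ and integers $M\ge1$, there is a set $Z'\subset\gamma_s(\mathbb R)$ of at most $M$ points, within $\delta$ of $0$, such that for every $a\in A$*
$$H_{Z_0\cup Z'}(a)\le\log2+\tfrac12R^2(5+\log n)^2\,\xi^2-\frac Mm\log\xi .$$

**Proof.** Let $|t|=1$, and let $\theta\in[0,\pi]$ be the angle between $t$ and $\tau$. Summing the geometric series gives $|\ell_\tau(t)|\le\min\{1,\pi/(n\theta)\}$. The roots are spaced by $2\pi/n$. Counting them on both sides of $t$ gives
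$$\sum_\tau|\ell_\tau(t)|\le2+\sum_{j=1}^{n/2}\frac1j\le3+\log n .$$
Hence $|\gamma_s|\le\Lambda:=R(5+\log n)$ on the unit circle. Put $\rho=\xi^{1/m}$. The maximum principle, applied to $t^{-m}\gamma_s(t)$ outside the unit disc, gives $|\gamma_s(t)|\le\Lambda\xi$ for $|t|=\rho$.

Choose distinct $t_1,\dots,t_M\in(0,\varepsilon)$ and let $Z'=\{\gamma_s(t_i)\}$. For small $\varepsilon$, these points are within $\delta$ of $0$. Suppose that $\|f\|\le1$ and $f|_{Z'}=0$. Then $f(\gamma_s(t))/\prod_i(t-t_i)$ is entire. By (3) and the maximum principle on $|t|\le\rho$,
$$|f(a(\tau))|\le e^{\Lambda^2\xi^2/2}\Big(\frac{1+\varepsilon}{\rho-\varepsilon}\Big)^M\le2e^{\Lambda^2\xi^2/2}\rho^{-M}$$
once $\varepsilon$ is small enough, independently of $f$. Now apply (4). ∎

**Proof of Proposition 1.** Below, $c_1,c_2$ are absolute constants. By Lemma 5, we can choose the first axis so that
$$|b_1-x_1|\ge\Delta':=\frac{\Delta}{3J^2|B|^2}\qquad(b\in B,\ x\in A\cup Z_0).$$
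Let $P_s(y)$ be the resultant in $t$ of $\gamma_{s,1}(t)-y_1$ and $\gamma_{s,2}(t)-y_2$, both regarded as having degree $m$. It is a $2m\times2m$ Sylvester determinant, and it vanishes on the curve $\gamma_s$.

We first choose $s$. It enters only the $m$ rows of the second polynomial, through the term $s\omega$. Since $\omega$ is monic of degree $m$, the coefficient of $s^m$ in $P_s(b)$ is
$$\operatorname{Res}(\gamma_{0,1}-b_1,\ \omega)=\pm\prod_{\omega(\tau)=0}\big(\gamma_{0,1}(\tau)-b_1\big).$$
Each $\gamma_0(\tau)$ lies in $A\cup\{z_0\}$. So $s\mapsto P_s(b)$ has degree $m$, and its leading coefficient has modulus at least $\Delta'^m$. As $b$ ranges over $B$, these polynomials have at most $m|B|$ complex roots in total. Some $s\in[0,1]$ is at distance at least $1/(4m|B|)$ from all of them. Fix this $s$ and put
$$f(y)=P_s(y)\prod_{z\in Z_0}(y_1-z_1).$$
Then $f$ vanishes on $Z_0\cup\gamma_s(\mathbb R)$, and
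$$|f(b)|\ge\Big(\frac{\Delta'}{4m|B|}\Big)^m\Delta'^{\,|Z_0|}\qquad(b\in B).$$

We next bound $\|f\|$. Since $m\le2J$, we have $\deg f\le2m+|Z_0|\le5J$. In each row of the determinant, the $|\cdot|_1$ norms of the entries sum to at most $nR+3\le3JR$. The same bound holds for each linear factor. By (5),
$$\|f\|\le(5J)^{5J/2}(3JR)^{5J}.$$
Thus (4) gives, for every finite $Z'\subset\gamma_s(\mathbb R)$ and every $b\in B$,
$$H_{Z_0\cup Z'}(b)\ge-c_1J\big(R^2+\log(J|B|/\Delta)\big).$$

Finally, apply Lemma 6 with $\xi=J^{1/4}$. Since $m\le3|A|$ and $(5+\log2J)^2=O(\sqrt J)$,
$$H_{Z_0\cup Z'}(a)\le c_2R^2J-\frac{M\log J}{12|A|}\qquad(a\in A).$$
The two bounds differ by at least $g$ for an $M$ of the stated size. ∎

**Proof of Proposition 2.** We use two classical inequalities for a real polynomial $f$ of degree at most $D$ on the ball $\Omega$:

- $\sup_\Omega|\nabla f|\le(D^2/R)\sup_\Omega|f|$ (Kellogg, 1928).
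- $\sup_\Omega|f|\le(4d\operatorname{vol}\Omega/\operatorname{vol}E)^D\sup_E|f|$ for measurable $E\subset\Omega$ of positive volume (Brudnyi and Ganzburg, 1973).

Take the curve $\gamma_0$, which has degree at most $2N$. Requiring $f\circ\gamma_0\equiv0$ and $f|_{Z_0}=0$ imposes at most $2ND+1+|Z_0|$ linear conditions. The polynomials of degree at most $D$ form a space of dimension at least $D^d/d!$. Hence there is a non-zero solution $f$ for some $D=\Theta(N^{1/(d-1)})$. Normalise it by $\sup_\Omega|f|=1$.

Iterating the first inequality gives $|\partial^\alpha f(0)|\le D^{2D}$ for every $\alpha$, so
$$\|f\|^2=\sum_\alpha\frac{(\partial^\alpha f(0))^2}{\alpha!}\le e^dD^{4D}.$$
Let $B=\{x\in\Omega:|f(x)|>(4dN^\kappa)^{-D}\}$. The second inequality, with $E=\Omega\setminus B$, shows that $\operatorname{vol}E\le N^{-\kappa}\operatorname{vol}\Omega$. By (4), $H_{Z_0\cup Z'}\ge-O(D\log N)$ on $B$ for every finite $Z'\subset\gamma_0(\mathbb R)$.

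Lemma 6 with $s=0$ and $\xi=N^{1/(4(d-1))}$ gives
$$H_{Z_0\cup Z'}(a)\le O(D)-\frac{M\log N}{12(d-1)N}\qquad(a\in A).$$
The required margin is $O(D\log N)$, so $M=O(ND)$ suffices. ∎

## Appendix C. Deriving the lower bounds

Differentiation normal to a hyperplane maps $V$ to itself, and its eigenvalues are the signed distances from the inducing points to that hyperplane. Small variance on the hyperplane forces this operator to have many small singular values. We compare the two through the determinant.

**Lemma 7.** *Let $Z=\{z_1,\dots,z_M\}$ have first coordinates $t_1,\dots,t_M$, all non-zero. Let $E\subset\mathcal F$ be a subspace of dimension $r\ge1$ consisting of functions that do not depend on $y_1$. Put $\beta=\max\{\operatorname{dist}(e,V):e\in E,\ \|e\|=1\}$. Then*
$$\beta^2\ge\frac1M\prod_{i=1}^M\Big(1+\frac{M+1}{t_i^2}\Big)^{-1/r}.$$

**Proof.** We may assume $\beta<1$. Write $\partial=\partial/\partial y_1$, and let $Y$ be multiplication by $y_1$. Comparing coefficients gives, for $u,w\in V$,
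$$\langle\partial w,u\rangle=\langle w,Yu\rangle,\qquad\|Yu\|^2=\|u\|^2+\|\partial u\|^2 .$$
Also $Yu\perp E$, since every monomial of $Yu$ contains $y_1$.

Let $V_i=\operatorname{span}\{\phi_{z_1},\dots,\phi_{z_i}\}$, with orthogonal projection $\Pi_i$, and put $\Pi=\Pi_M$. Let $\psi_1,\dots,\psi_M$ be the Gram–Schmidt basis. Since $\partial\phi_{z_i}=t_i\phi_{z_i}$, each $V_i$ is invariant under $\partial$. The matrix $T_{ij}=\langle\partial\psi_j,\psi_i\rangle$ is therefore upper triangular, with diagonal $t_1,\dots,t_M$. Denote its singular values by $\sigma_j>0$.

*Step 1: a trace identity.* By the invariance of $V_i$,
$$\sum_{j\le i}\|\Pi_iY\psi_j\|^2=\sum_{j,l\le i}\langle\psi_j,\partial\psi_l\rangle^2=\sum_{l\le i}\|\partial\psi_l\|^2 .$$
Subtracting this from $\sum_{j\le i}\|Y\psi_j\|^2=i+\sum_{j\le i}\|\partial\psi_j\|^2$ gives
$$\sum_{j\le i}\|(I-\Pi_i)Y\psi_j\|^2=i. \tag{6}$$

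*Step 2: the determinant.* By (6),
$$\sum_{j>i}T_{ij}^2=\sum_{j>i}\langle\psi_j,Y\psi_i\rangle^2\le M .$$
So the $i$-th diagonal entry of $I+TT^\top$ is at most $1+t_i^2+M$. Hadamard's inequality yields
$$\prod_{j=1}^M(1+\sigma_j^{-2})=\frac{\det(I+TT^\top)}{\det(TT^\top)}\le\prod_{i=1}^M\Big(1+\frac{M+1}{t_i^2}\Big). \tag{7}$$

*Step 3: small singular values.* Let $e\in E$ and $u=\partial\Pi e\in V$. Since $e\perp Yu$,
$$\|u\|^2=\langle\Pi e,Yu\rangle=-\langle(I-\Pi)e,\ (I-\Pi)Yu\rangle\le\beta\|e\|\cdot\sqrt M\,\|u\|.$$
The last step uses (6) with $i=M$. We also have $\|\Pi e\|^2\ge(1-\beta^2)\|e\|^2$. Hence $\Pi E$ has dimension $r$, and every $w\in\Pi E$ satisfies
$$\|\partial w\|^2\le\frac{M\beta^2}{1-\beta^2}\|w\|^2 .$$
As $T$ is invertible, $\beta>0$. By the min–max principle, at least $r$ singular values satisfy
$$1+\sigma_j^{-2}\ge1+\frac{1-\beta^2}{M\beta^2}\ge\frac1{M\beta^2}.$$
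The other factors on the left of (7) are at least $1$, and the claim follows. ∎

**Proof of Proposition 3.** Jitter only increases the variance, so take $\lambda=0$. Apply Lemma 5 to the components of the $z_i$ normal to $L$, and use the resulting direction as the first axis. Put the origin at the corner of $Q$, and take the next $p$ axes along its edges. Then $L\subset\{y_1=0\}$ and $|t_i|\ge\eta/(3M^2)$. Since $M\ge2$,
$$1+\frac{M+1}{t_i^2}\le\frac{1+9M^4(M+1)}{\eta^2}\le\Big(\frac M\eta\Big)^9 .$$
Apply Lemma 7 to $E=\operatorname{span}\{\phi_x:x\in G_n\}$, which has dimension $n^p$. This gives
$$\beta^2\ge M^{-1}(\eta/M)^{9M/n^p}. \tag{8}$$

It remains to bound $\beta$ by the variance on $G_n$. In one dimension, let $L_j$ be the Lagrange polynomials for the nodes $u_j=j/n$, $0\le j<n$. Then $|L_j|_1\le(2n)^{n-1}$. For $w=\sum_jc_j\phi_{u_j}$ we have $\langle w,L_j\rangle=c_j\exp(-u_j^2/2)$. By (5) and Cauchy–Schwarz,
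$$\sum_jc_j^2\le3\,n!\,(2n)^{2n-2}\|w\|^2\le n^{5n}\|w\|^2 .$$
So the one-dimensional kernel matrix has least eigenvalue at least $n^{-5n}$. The kernel matrix of $G_n$ is its $p$-fold Kronecker power. For $w=\sum_{x\in G_n}c_x\phi_x$ we therefore obtain
$$\operatorname{dist}(w,V)^2\le\Big(\sum_xc_x^2\Big)\sum_xv_Z(x)\le n^{5pn}\,\|w\|^2\cdot n^p\max_{G_n}v_Z .$$
Hence $\beta^2\le n^{6pn}\max_{G_n}v_Z$. Together with (8), this proves (2).

For (1), put $\mu=M^{1/(p+1)}$ and $n=\lceil\mu\rceil$. Then $2\le n\le\min\{2\mu,M\}$ and $M/n^p\le\mu$. The right side of (2) is at least $(\eta/M)^{1+12p\mu+9\mu}$, which implies (1). ∎

**Proof of Proposition 4.** (a) We can write $v_Z(x)=\langle S\phi_x,\phi_x\rangle$ with $0\preceq S\preceq I$. For $\lambda=0$, take $S=I-\Pi$. For $\lambda>0$, take $S=\lambda(\Phi\Phi^*+\lambda I)^{-1}$, where $\Phi c=\sum_ic_i\phi_{z_i}$. Since $\|\Phi\Phi^*\|\le M$, we have in both cases
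$$v_Z\ge\frac{\lambda}{M+\lambda}. \tag{9}$$

Parametrise the segment by arc length as $x(t)$, $t\in[0,1]$, and put $w(t)=v_Z(x(t))$. This is positive because $Z$ avoids $L$. Differentiating $\langle\phi_{x(t)},\phi_{x(t')}\rangle=e^{-(t-t')^2/2}$ shows that the $j$-th derivative of $\phi_{x(t)}$ has squared norm $(2j-1)!!\le j^j$. By the Leibniz rule, $|w^{(j)}|\le2^jj^{j/2}$.

Choose $\theta$ strictly between $\max_Av_Z$ and $\min_Bv_Z$. The labels alternate, so $w-\theta$ has at least $j=N-1$ distinct zeros in $[0,1]$. The remainder formula for polynomial interpolation gives
$$|w-\theta|\le\frac{2^jj^{j/2}}{j!}\le\Big(\frac{2e}{\sqrt j}\Big)^j=:\varepsilon\qquad\text{on }[0,1].$$
For $a\in A$ and $b\in B$, the margin now yields
$$2g\,v_Z(a)\le(e^{2g}-1)\,v_Z(a)\le v_Z(b)-v_Z(a)\le2\varepsilon .$$
Since $g\ge N^{-N/4}$, it follows for large $N$ that
$$\max_{[0,1]}w\le(2+1/g)\,\varepsilon\le N^{-N/5}.$$
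Combined with (9), this proves the second inequality. For the first, we may assume $M\le N^2$. Then (1), with $p=1$ and $\eta=N^{-\kappa}$, gives
$$\frac N5\log N\le22\sqrt M\,(2+\kappa)\log N,$$
which is the claim.

(b) Here $p=d-1$ and the margin equals $4pn\log n$. Since $H_Z\le0$ everywhere, $\max_{G_n}v_Z\le n^{-8pn}$. By (2),
$$2pn\log n\le\log M+\frac{9M}{N}\log(MN^\kappa).$$
We may assume $M\le n^{p+1}\le N^2$. Then $\log M\le pn\log n=n\log N$, and so
$$n\log N\le\frac{9M}N(2+\kappa)\log N .$$
Since $nN=N^{d/(d-1)}$, this is the claim. ∎
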